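# Inference of a Rumor's Source on the Square Lattice: A Phase Transition at the Oriented Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Independent Cascade Model, each newly informed node has one chance to inform each neighbor, and succeeds with probability $p$. Berenbrink, Hahn-Klimroth, Kaaser, Krieg and Rau showed that on regular trees the source can be inferred from the currently active nodes exactly when the rumor can survive. We ask whether a rumor can survive and nevertheless forget its source.

On $\mathbb Z^2$ it can. The survival threshold is $1/2$, but we prove that the detection threshold is the critical probability $\vec p_c\approx0.6447$ of *oriented* percolation. For $p>\vec p_c$, the closest candidate heuristic finds the source with probability bounded away from zero at all times, and its error has exponential tails. For $1/2<p<\vec p_c$, every estimator finds the source of a surviving rumor at time $t$ with probability $O(1/\sqrt{\ln t})$. This holds even for estimators that see all informed nodes and the entire future of the process.

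## 1 Introduction

A rumor or an infection is usually noticed long after it has started. The *patient zero problem* asks for its origin, given the network and a late snapshot. We study it for the Independent Cascade Model, in which a node is active for a single step and then stays silent.

Berenbrink et al. [5] consider an observer who sees only the active nodes. Their *closest candidate heuristic* returns the centers of the smallest balls containing these nodes. On regular and Poisson Galton–Watson trees, it succeeds with positive probability whenever the rumor can survive. On those networks, extinction is therefore the only obstacle to detection. They also report simulations on networks with cycles, and ask for information-theoretic bounds in that setting.

This suggests two questions. Can the detection threshold lie strictly between the survival threshold and $1$? If so, does the heuristic still attain it? We show that on the square lattice both answers are yes. For $p\le1/2$ the rumor dies out. For $1/2<p<\vec p_c$ it can spread forever, but no estimator locates its source. For $p>\vec p_c$ the heuristic does.

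The reason is as follows. Above $\vec p_c$, the rumor travels into each quadrant without detours, so its extreme positions record where it started. Below $\vec p_c$, its fastest routes contain a positive density of small detours. We show that straightening some of them erases a change of source exactly, while barely changing the distribution of the process.

**Related Work.** The rigorous study of source detection goes back to Shah and Zaman [19], who treat the SI model on trees. The closest candidate is a Jordan center, an estimator analyzed on trees in [16]. Zhu and Ying [21] prove possibility and impossibility results for cascades on Erdős–Rényi graphs when all informed nodes are visible. Limits of detectability are explored computationally in [3], and [14] gives a recent approach based on embeddings. We know of no earlier determination of the detection threshold on $\mathbb Z^2$.

The closest mathematical work concerns first-passage percolation. Durrett and Liggett [11] discovered that oriented percolation creates flat edges in the limit shape, and Zhang [20] showed that fluctuations are bounded in those directions. Our positive result is a short application of this mechanism.

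Below the oriented threshold, Newman and Piza [18] proved that planar passage times have at least logarithmic variance. Anti-concentration bounds followed in [4, 8, 9]. These results concern individual passage times, so they do not rule out an estimator that combines many of them. We borrow the idea of a slowly varying perturbation from Chatterjee [8] and from arguments of Mermin–Wagner type [17]. The additional step is to steer the perturbation adaptively, so that two cascades agree at *all* distant nodes simultaneously.

Our lemma on detours is a pattern theorem in the tradition of van den Berg and Kesten [6], Andjel and Vares [1], and Jacquet [15]. We prove the version we need directly.

## 2 Model and Results

The network is $\mathbb Z^2$ with nearest-neighbor edges, and $\|\cdot\|$ is the $\ell^1$ norm. The source $\omega$ is active at time $0$. A node active at time $t$ activates each uninformed neighbor at time $t+1$, independently with probability $p\in(0,1)$.

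Each edge is tried at most once. We may therefore declare edges *open* in advance, independently with probability $p$. Let $D(x,y)\in\mathbb N_0\cup\{\infty\}$ be the length of a shortest open path from $x$ to $y$, and call such a path a *geodesic*. The active set at time $t$ is
$$X_t=\{x:D(\omega,x)=t\}.$$

For $X_t\ne\emptyset$, the heuristic of [5] takes the least integer $r$ for which
$$N_r=\{z\in\mathbb Z^2:\|z-x\|\le r\text{ for all }x\in X_t\}$$
is nonempty, and returns $\mathcal C_t=N_r$. It *succeeds* if $\mathcal C_t=\{\omega\}$.

A general *estimator* returns one node. It may be randomized and may depend on $t$ and $p$. To evaluate it, we draw $\omega$ uniformly from $\{-n,\dots,n\}^2$ and take the upper limit of the probability in question as $n\to\infty$, with $t$ fixed. We denote this limit by $\overline{\mathbb P}$. Upper bounds on $\overline{\mathbb P}$ also bound the success probability for a worst-case source. The performance of the heuristic does not depend on the source's position. As in [5], we distinguish two goals.

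- *Weak detection:* the success probability stays bounded away from zero as $t\to\infty$.
- *Strong detection:* the success probability approaches one.

For $\sigma\in\{-1,1\}^2$, a path is *$\sigma$-oriented* if each of its steps is $(\sigma_1,0)$ or $(0,\sigma_2)$. Let $\vec\theta(p)$ be the probability that an infinite open $(1,1)$-oriented path starts at the origin, and let $\vec p_c=\inf\{p:\vec\theta(p)>0\}$. It is known that $1/2<\vec p_c<1$ [10].

**Theorem 2.1 (Square lattice).** *The Independent Cascade Model on $\mathbb Z^2$ has the following phases.*

1. *If $p<\vec p_c$, every estimator $\Phi$ satisfies $\overline{\mathbb P}(\Phi(X_t)=\omega)=o_t(1)$. Thus weak detection is impossible.*
2. *If $p>\vec p_c$, the heuristic succeeds with probability at least $\vec\theta(p)^4>0$ for every $t$ (weak detection). There are also $c,C>0$, depending only on $p$, such that for all $t,k\ge0$,*
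$$\mathbb P\Big(X_t\neq\emptyset,\ \max_{z\in\mathcal C_t}\|z-\omega\|>k\Big)\le Ce^{-ck}.$$
3. *As $p\to1$, the success probability of the heuristic tends to one, uniformly in $t$ (strong detection).*

The main work lies in the range $1/2<p<\vec p_c$, where we prove more. Define the *extended snapshot*
$$Y_t=\big(\max\{D(\omega,x),\,t-1\}\big)_{x\in\mathbb Z^2}.$$
It reveals which nodes were informed before time $t$, and all of $X_t,X_{t+1},\dots$.

**Theorem 2.2 (A surviving rumor forgets its source).** *Let $1/2<p<\vec p_c$. There is $C=C(p)$ such that for all $t\ge2$, all $k\ge0$ and every estimator $\Phi$,*
$$\overline{\mathbb P}\big(X_t\ne\emptyset,\ \|\Phi(Y_t)-\omega\|\le k\big)\le\frac{C(k+1)}{\sqrt{\ln t}}.$$

The proof compares two cascades, one of which lags behind the other by at most two steps. Wherever it lags, we give the slower cascade a small chance to skip a detour of two steps. It never overtakes the faster cascade, and with high probability it catches up everywhere. Spread over order $\ln t$ length scales, these changes cost relative entropy $O(1/\ln t)$. Finally, we write a change of source as a sequence of such small lags.

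## 3 Proofs

We prove Theorem 2.2 first and then Theorem 2.1. One lemma is proved in the appendix. The constants $c,C>0$ depend only on $p$ and may change from line to line. Besides the Harris and BK inequalities [13], we use the following results.

**Fact 3.1.**

- (a) [13, Chapters 8 and 11] For $p\le1/2$ there is almost surely no infinite open cluster. For $p>1/2$ there is almost surely exactly one, denoted $\mathcal K$. In that case, the cluster of $0$ is finite and contains a node of norm at least $n$ with probability at most $Ce^{-cn}$.
- (b) ([2]; for this form see [7, 12]) For $p>1/2$ there is $\rho\ge1$ such that $\mathbb P(n\le D(x,y)<\infty)\le Ce^{-cn}$ whenever $n\ge\rho\|x-y\|$.
- (c) [10] For $p<\vec p_c$, an open $(1,1)$-oriented path of length $n$ starts at $0$ with probability at most $Ce^{-cn}$.
- (d) [10] For $p>\vec p_c$, the probability that none of the nodes $(i,-i)$, $1\le i\le n$, starts an infinite open $(1,1)$-oriented path is at most $Ce^{-cn}$. Moreover, $\vec\theta(p)\to1$ as $p\to1$.

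### 3.1 Proof of Theorem 2.2

Fix $1/2<p<\vec p_c$. By enlarging $C$, we may assume that $t$ is large.

A *ladder* of width $k\ge1$ consists of the nodes
$$c_i=c_0+i\mathbf e,\qquad d_i=c_i+\mathbf e'\qquad(0\le i\le k),$$
where $\mathbf e,\mathbf e'$ are perpendicular unit lattice vectors. Its *terminals* are $c_0$ and $c_k$, and its other nodes are *inner*. The terminals are joined by the *short route* $c_0c_1\cdots c_k$ and the *long route* $c_0d_0d_1\cdots d_kc_k$. The two routes form a cycle, the *rim*. The *support* consists of the rim and all edges incident to inner nodes.

A ladder is a *switch* if it is in one of two states.

- *Long:* the open edges of its support are exactly the rim without $c_{k-1}c_k$.
- *Short:* the open edges of its support are exactly the rim without $d_kc_k$.

```
   d0--d1--d2--d3          d0--d1--d2--d3
   |           |           |
   c0--c1--c2  c3          c0--c1--c2--c3
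        long                    short
```

The two states are equally likely, and both connect all nodes of the ladder. A switch can be entered only at its terminals. Crossing it takes $k+2$ steps if it is long and $k$ steps if it is short.

**Lemma 3.2.** *There are $\ell\in\mathbb N$ and $\alpha>0$, depending only on $p$, with the following property. Let $\mathcal L(x,y)$ be the set of long switches of width at most $\ell$ whose long route lies on some geodesic from $x$ to $y$. Then for all $x,y$ and $n$,*
$$\mathbb P\big(D(x,y)=n,\ |\mathcal L(x,y)|<\alpha n\big)\le Ce^{-cn}.$$

The proof is in the appendix. It is the only place where we use $p<\vec p_c$.

From now on, all ladders have width at most $\ell$. Two ladders *conflict* if their supports share a node, so each ladder conflicts with itself. Let $M=M(\ell)$ bound both the number of edges in a support and the number of ladders conflicting with a given one.

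The next lemma is a standard consequence of the chain rule for relative entropy.

**Lemma 3.3.** *A random procedure assigns a bit to every element of a finite set, one at a time. In each step it chooses an unassigned element and a number $h\in[0,1/2]$, both as functions of its history. Given the history, the new bit equals $1$ with probability $(1-h)/2$. The bit is then added to the history, possibly with further finite-valued random variables. The relative entropy of the final bit vector with respect to the uniform distribution is at most $\mathbb E\sum h^2$, where the sum runs over all steps.*

*Proof.* Define a reference procedure that draws each bit fairly. It uses the same rule for choosing elements, and the same conditional law of the further variables given the history and the new bit. Its final bit vector is uniform, by induction on the number of unassigned elements.

The relative entropy of $\mathrm{Ber}((1-h)/2)$ with respect to $\mathrm{Ber}(1/2)$ is at most their $\chi^2$-divergence, which is $h^2$. By the chain rule, the relative entropy between the two complete histories is at most $\mathbb E\sum h^2$. Passing to the bit vector cannot increase it. ∎

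We now allow several sources with different starting times. Put $r_0=\lceil t^{1/4}\rceil$. A *start* is a function $g:\mathbb Z^2\to\{0,\dots,r_0\}\cup\{\infty\}$ such that $g(v)<\infty$ implies $\|v\|<r_0$ and $g(v)\equiv\|v\|\pmod 2$. Its activation times and extended snapshot are
$$\tau_g(x)=\min_v\{g(v)+D(v,x)\},\qquad Y_g=\big(\max\{\tau_g(x),t-1\}\big)_x.$$
An event is *coarse* if it is determined by the partition of $\mathbb Z^2$ into open clusters together with the states of the edges having an endpoint of norm less than $r_0$.

**Proposition 3.4.** *Let $g,g'$ be starts with $g\le g'\le g+2$. For every coarse event $A$ and every measurable set $B$,*
$$\big|\mathbb P(A,\,Y_g\in B)-\mathbb P(A,\,Y_{g'}\in B)\big|\le\frac{C\,\mathbb P(A)}{\sqrt{\ln t}}+\frac Ct.$$

*Proof.* Let $\eta$ be the configuration of open edges. We construct a configuration $\eta'$ with nearly the same law such that $Y_{g'}(\eta')=Y_g(\eta)$ with high probability.

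**Step 1: Scales.** Set
$$m=\lfloor\tfrac18\log_2t\rfloor,\qquad r_j=2^jr_0,\qquad n_j=\lfloor r_j/4\rfloor,\qquad R=r_{2m}\le2\sqrt t.$$
For $0\le j<2m$, let $\Lambda_j=\{x:r_j\le\|x\|<r_{j+1}\}$. Define
$$f_j=(1-j/m)^2\quad(0\le j\le m-1),\qquad f_{j+1}=2^{-16}f_j\quad(j\ge m-1),$$
and $b_j=\ln(f_j/f_{j+1})$. The number $f_j$ will bound the probability that the lag persists at a given node of norm at least $r_j$.

The $b_j$ are bounded, and $b_j\le4/(m-j)$ for $j\le m-2$. Hence
$$\sum_{j<2m}b_j^2f_j\le\frac Cm,\qquad f_{2m}\le2^{-16(m+1)}\le t^{-2}.\tag{1}$$
Put $h_j=M^3b_j/(\alpha n_j)$. For large $t$ we have $h_j\le1/2$.

**Step 2: Independent switches.** Consider the ladders that are contained in one of the annuli $\Lambda_j$. Give them independent uniform labels in $[0,1]$, and *select* a ladder if its label is the smallest among those it conflicts with. Also *mark* each ladder in $\Lambda_j$ with probability $h_j$. The labels, the marks and $\eta$ are all independent. Each of these ladders is selected with probability at least $1/M$, and distinct selected ladders do not conflict.

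Let $\mathcal S$ be the $\sigma$-field that records the selected ladders, which of them are switches, and the states of all edges outside the supports of the selected switches. Given $\mathcal S$, the states of the selected switches are independent fair bits. Flipping one changes neither the partition into clusters nor any edge with an endpoint of norm less than $r_0$. Therefore $A\in\mathcal S$.

Given $\mathcal S$, form a *reduced graph* from the open graph. Delete the support and the inner nodes of every selected switch, and join its terminals by one *link* $e$. This link has length $W(e)=k+2$ or $k$, according to the state of the switch. All other open edges become links of length $1$. Distances between the remaining nodes are unchanged, and no node with $g(v)<\infty$ is deleted.

**Step 3: The coupling.** Write $\tau$ for the activation times of $g$ in $\eta$. Run Dijkstra's algorithm on the reduced graph, with a fixed rule for ties. It settles the reachable nodes in order of $\tau$. It needs the length of a link only after the first endpoint of that link has been settled.

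Alongside, we define times $\tau'$ and lengths $W'$. When $x$ is settled, call it *punctual* if

- $g'(x)=\tau(x)$, or
- $\tau'(z)+W'(e)=\tau(x)$ for some link $e$ from a previously settled node $z$ to $x$.

Otherwise call $x$ *late*. Set $\tau'(x)=\tau(x)$ if $x$ is punctual, and $\tau'(x)=\tau(x)+2$ if it is late.

Next inspect, one at a time, the links $e$ at $x$ that have not yet been inspected. Set
$$W'(e)=\begin{cases}W(e)-2&\text{if $x$ is late and $e$ is a marked long switch,}\\ W(e)&\text{otherwise.}\end{cases}$$
Links that are never reached keep their length, and unreachable nodes get $\tau'=\infty$. Let $\eta'$ be the configuration in which the selected switches have the states given by $W'$.

We claim that $\tau'$ gives the activation times for the start $g'$ and the lengths $W'$. The reachable nodes are the same, since $g$ and $g'$ are finite on the same set. For every link $e=\{z,x\}$ between reachable nodes,
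$$\tau'(z)+W'(e)\ge\tau(x).\tag{2}$$
Indeed, if $x$ is settled before $z$, then $\tau'(z)\ge\tau(z)\ge\tau(x)$ and (2) is strict. If $z$ is settled first, then $e$ is shortened only when $z$ is late. So the left side is at least $\tau(z)+W(e)\ge\tau(x)$.

The two sides of (2) have the same parity, and equality makes $x$ punctual. The same is true of the inequality $g'(x)\ge\tau(x)$. It follows that
$$\tau'(x)\le\min\Big\{g'(x),\ \min_{e=\{z,x\}}\big(\tau'(z)+W'(e)\big)\Big\}.$$
For punctual $x$, equality holds by definition. For late $x$, either $g(x)=\tau(x)$ or $\tau(z)+W(e)=\tau(x)$ for some link. The corresponding term on the right is at most $\tau(x)+2$, so equality holds again. As all lengths are positive integers, this recursion characterizes the activation times. This proves the claim.

Now suppose that $\tau(z)+W(e)=\tau(x)$ for a link $e=\{z,x\}$. Then $z$ is settled first. If $z$ is punctual, so is $x$. If $z$ is late and $e$ is a marked long switch, then $x$ is again punctual. Consequently:

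> (∗) If some path realizing $\tau(x)$ crosses a selected, marked, long switch, then $x$ is not late.

**Step 4: Distant nodes are rarely late.** Call $\eta$ *good* if both of the following hold.

- Any two connected nodes of norm at most $R$ satisfy $D\le t/4$.
- Whenever $\|x\|\le R$ and $D(x,y)=n_j$ for some $j<2m$, we have $|\mathcal L(x,y)|\ge\alpha n_j$.

By Fact 3.1(b), Lemma 3.2 and a union bound, $\eta$ fails to be good with probability at most $\varepsilon=\exp(-ct^{1/4})$. We claim that for good $\eta$,
$$\mathbb P(x\text{ is late}\mid\eta)\le f_j\qquad\text{whenever }\|x\|\ge r_j,\ 0\le j\le2m.\tag{3}$$
Here deleted and unreachable nodes do not count as late.

Fix a path in $\eta$ realizing $\tau(x)$. For each $i<j$ it contains a node $x_i$ of norm $\lfloor3r_i/2\rfloor$, followed by at least $n_i$ further steps. Let $y_i$ be the node $n_i$ steps after $x_i$. Any geodesic from $x_i$ to $y_i$ can be spliced into the path. Thus every member of $\mathcal L(x_i,y_i)$ is crossed by a path realizing $\tau(x)$. These ladders lie within distance $n_i+1$ of $x_i$. Hence they lie in $\Lambda_i$, and those belonging to different $i$ are far apart.

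Greedily choose at least $\alpha n_i/M^2$ members of each $\mathcal L(x_i,y_i)$ so that no ladder conflicts with two chosen ones. Given $\eta$, the events that the chosen ladders are both selected and marked are independent. In $\Lambda_i$, each has probability at least $h_i/M$. By (∗),
$$\mathbb P(x\text{ is late}\mid\eta)\le\exp\Big(-\sum_{i<j}\frac{\alpha n_ih_i}{M^3}\Big)=\exp\Big(-\sum_{i<j}b_i\Big)=f_j,$$
which proves (3).

Suppose that $\eta$ is good and that none of the $4R$ nodes of norm $R$ is late. Punctuality is inherited along paths realizing $\tau$, so $\tau'=\tau$ at all nodes of norm at least $R$. A node of smaller norm is either unreachable in both cascades, or is reached in both by time $r_0+t/4+2\ell+3\le t-1$. This includes the inner nodes of selected switches, which are at most $2\ell+1$ steps from a terminal. So the two extended snapshots agree. By (1) and (3),
$$\mathbb P\big(Y_g(\eta)\ne Y_{g'}(\eta')\big)\le\varepsilon+4Rf_{2m}\le C/t.\tag{4}$$

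**Step 5: The entropy cost.** Condition on $\mathcal S$. Reveal the state and the mark of a selected switch only when Step 3 inspects it, and treat the switches that are never reached last. The history determines which switch is next, and whether its first settled terminal is late. Given the history, a switch in $\Lambda_j$ is long in $\eta'$ with probability $(1-h_j)/2$ if that terminal is late, and with probability $1/2$ otherwise.

Let $H$ be the relative entropy of the law of $\eta'$ given $\mathcal S$ with respect to the law of $\eta$ given $\mathcal S$. The annulus $\Lambda_j$ contains at most $Cr_j^2$ ladders, and $r_jh_j\le Cb_j$. The event $A$ belongs to $\mathcal S$ and is determined by $\eta$. Hence Lemma 3.3, (3) and (1) give
$$\mathbb E[\mathbf 1_AH]\le C\sum_{j<2m}r_j^2h_j^2\big(f_j\,\mathbb P(A)+\varepsilon\big)\le\frac{C\,\mathbb P(A)}m+Cm\varepsilon.$$
By the inequalities of Pinsker and Cauchy–Schwarz,
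$$\big|\mathbb P(A,\,Y_{g'}(\eta')\in B)-\mathbb P(A,\,Y_{g'}(\eta)\in B)\big|\le\mathbb E[\mathbf 1_A\sqrt H]\le\sqrt{\mathbb P(A)\,\mathbb E[\mathbf 1_AH]}\le\frac{C\,\mathbb P(A)}{\sqrt m}+\frac Ct.$$
Together with (4), this proves the proposition. ∎

**Moving the source.** Write $Y^v$ for the extended snapshot at time $t$ of the cascade with the single source $v$. Write $u+Y$ for the spatial translate of a snapshot $Y$ by $u$. On the event $F=\{0\in\mathcal K\}$, define
$$\kappa=\min\{i\ge1:(i,i)\in\mathcal K\},\qquad a=(\kappa,\kappa).$$
Thus $\kappa$ is the first return time to $F$ under the diagonal shift. By Kac's lemma, $\mathbb E[\kappa\mathbf 1_F]\le1$. The first-return map preserves $\mathbb P(\cdot\mid F)$, so
$$\text{given }F,\text{ the snapshots }-a+Y^a\text{ and }Y^0\text{ have the same law.}\tag{5}$$
With $D_i=D(0,(i,i))$, Fact 3.1(b) gives
$$\mathbb E[D(0,a)\mathbf 1_F]\le2\rho\,\mathbb E[\kappa\mathbf 1_F]+\sum_{i\ge1}\mathbb E\big[D_i\mathbf 1\{2\rho i\le D_i<\infty\}\big]\le C.\tag{6}$$
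Let $F'=F\cap\{D(0,a)<r_0\}$. Markov's inequality gives $\mathbb P(F\setminus F')\le C/r_0$.

For $1\le i<r_0/2$ and even $s\in[0,r_0]$, let $g_{i,s}$ be the start with value $0$ at the origin, $s$ at $(i,i)$, and $\infty$ elsewhere. On $F'\cap\{\kappa=i\}$ the distance $D_i$ is even. For $s=D_i$ the second source is redundant, so $Y_{g_{i,s}}=Y^0$. For $s=0$ we obtain the snapshot $Y^{0,a}$ of the cascade started from both nodes at time $0$.

The events $A_{i,s}=F\cap\{\kappa=i,\ s<D_i<r_0\}$ are coarse. Telescoping over even $s\le r_0-2$ gives
$$\mathbb P(F',\,Y^{0,a}\in B)-\mathbb P(F',\,Y^0\in B)=\sum_{i,s}\Big(\mathbb P(A_{i,s},\,Y_{g_{i,s}}\in B)-\mathbb P(A_{i,s},\,Y_{g_{i,s+2}}\in B)\Big).$$
There are at most $r_0^2\le4\sqrt t$ terms, and $\sum_{i,s}\mathbb P(A_{i,s})\le C$ by (6). By Proposition 3.4, the absolute value of the sum is at most $C/\sqrt{\ln t}$.

Delaying the origin instead of $(i,i)$ compares $Y^{0,a}$ with $Y^a$ in the same way. Therefore
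$$\sup_B\big|\mathbb P(F,\,Y^0\in B)-\mathbb P(F,\,Y^a\in B)\big|\le\delta:=\frac C{\sqrt{\ln t}}.\tag{7}$$

**Bounding an arbitrary estimator.** Let $U$ be uniform on $\{-n,\dots,n\}^2$ and independent of $\eta$. The pair $(\omega,Y_t)$ has the law of $(U,U+Y^0)$. Let $Z=\Phi_1(U+Y^0)-U_1$ be the first coordinate of the error.

Given $\eta$, the total variation distance between the laws of $U-a$ and $U$ tends to zero as $n\to\infty$. Using (5), dominated convergence, $\kappa\ge1$ and (7), in this order, we obtain for every integer $j$
$$\begin{aligned}
\mathbb P(F,\,Z\ge j)&=\mathbb P\big(F,\ \Phi_1(U-a+Y^a)-U_1\ge j\big)\\
&=\mathbb P\big(F,\ \Phi_1(U+Y^a)-U_1\ge j+\kappa\big)+o_n(1)\\
&\le\mathbb P\big(F,\ \Phi_1(U+Y^a)-U_1\ge j+1\big)+o_n(1)\\
&\le\mathbb P(F,\,Z\ge j+1)+\delta+o_n(1).
\end{aligned}$$
Hence $\mathbb P(F,\,Z=j)\le\delta+o_n(1)$, and so $\mathbb P(F,\,|Z|\le k)\le(2k+1)\delta+o_n(1)$.

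Finally, if $X_t\ne\emptyset$, the source's cluster has more than $t$ nodes and therefore extends to distance at least $c\sqrt t$. By Fact 3.1(a), this happens outside $F$ with probability at most $Ce^{-c\sqrt t}$. The theorem follows. ∎

### 3.2 Proof of Theorem 2.1

**Proof of Theorem 2.1 (1).** The probability that $X_t=\emptyset$ does not depend on the source. So the probability that $X_t=\emptyset$ and $\Phi(X_t)=\omega$ is at most $(2n+1)^{-2}$. If $p\le1/2$, then $\mathbb P(X_t\ne\emptyset)\to0$ by Fact 3.1(a). If $1/2<p<\vec p_c$, apply Theorem 2.2 with $k=0$, noting that $Y_t$ determines $X_t$. ∎

**Proof of Theorem 2.1 (2).** Assume $\omega=0$. For $X_t\neq\emptyset$ and $\sigma\in\{-1,1\}^2$, define the deficit
$$\Delta_\sigma=t-\max_{x\in X_t}\sigma\cdot x\in[0,2t].$$
Let $z\in\mathcal C_t$. Since $0\in N_t$, every active node is within distance $t$ of $z$. Choose $\sigma$ with $\sigma\cdot z=-\|z\|$, and let $x\in X_t$ maximize $\sigma\cdot x$. Then $t\ge\sigma\cdot(x-z)=t-\Delta_\sigma+\|z\|$. Thus
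$$\max_{z\in\mathcal C_t}\|z\|\le\max_\sigma\Delta_\sigma.\tag{8}$$

If an infinite open $\sigma$-oriented path starts at $0$, its node after $t$ steps is active, and $\Delta_\sigma=0$. By the Harris inequality, this happens for all four $\sigma$ with probability at least $\vec\theta(p)^4$. In that case (8) gives $\mathcal C_t=\{0\}$.

For the tail bound, fix $\sigma$. Since $\Delta_\sigma\le2t$, we may assume $t>k/2$. Put $s=\lfloor k/2\rfloor$ and $r=\lfloor s/(2\rho)\rfloor$. By Fact 3.1(a), (b) and (d), the following hold except with probability $Ce^{-ck}$.

- Every node $y$ connected to $0$ with $\|y\|\le2r$ has $D(0,y)<s$.
- If the cluster of $0$ contains a node of norm greater than $2r$, it is infinite.
- Some node $y_0=(i\sigma_1,-i\sigma_2)$ with $1\le i\le r$ starts an infinite open $\sigma$-oriented path $y_0,y_1,\dots$.

Suppose also that $X_t\ne\emptyset$. As $t\ge s$, the first two properties imply $0\in\mathcal K$. Since $y_0\in\mathcal K$, we get $D(0,y_0)<s$. The sequence $D(0,y_j)$ tends to infinity and changes by at most one in each step. So $D(0,y_j)=t$ for some $j$, and necessarily $j\ge t-s$. Because $\sigma\cdot y_j=j$, this gives $\Delta_\sigma\le s\le k$. A union bound over $\sigma$ and (8) complete the proof. ∎

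**Proof of Theorem 2.1 (3).** By Fact 3.1(d), the lower bound $\vec\theta(p)^4$ from part (2) tends to one as $p\to1$. ∎

## 4 Conclusion

On the square lattice, survival of a rumor and detectability of its source have different thresholds. Between them, even the set of informed nodes and the whole future of the cascade do not locate the source. The closest candidate heuristic attains the information-theoretic threshold, as it does on regular trees.

Our results leave the single value $p=\vec p_c$ open. We also do not expect the lower bound of order $\sqrt{\ln t}$ on the error to be sharp. In $\mathbb Z^d$, the proof of weak detection above the oriented threshold carries over with $2^d$ orthants. The impossibility proof does not, because Step 5 needs an annulus of radius $r$ to contain $O(r^2)$ nodes. It would be interesting to know in which dimensions the intermediate phase exists.

## A Appendix

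### A.1 Proof of Lemma 3.2

We may assume that $n$ is large. A *U-turn* of a self-avoiding path $\gamma$ is a ladder whose long route is a subpath of $\gamma$. It is *free* if none of $c_1,\dots,c_{k-1}$ lies on $\gamma$. In particular, U-turns of width one are free.

**Open paths have many U-turns.** Call a path *monotone* if it is $\sigma$-oriented for some $\sigma$. Let $q_\ell$ be the expected number of nodes that are endpoints of open monotone paths of length $\ell$ from $0$. By Fact 3.1(c), $q_\ell\le C(\ell+1)e^{-c\ell}$. Fix $\ell$ with $q_\ell(2\ell+1)^2\le1/16$, and let $M=M(\ell)$ be as in Section 3.1.

Cut a self-avoiding path of length $n$ from $x$ into $N=\lfloor n/\ell\rfloor$ pieces of length $\ell$ and a remainder. Consider the event that some such open path has at least $N/2$ monotone pieces. Sum over the choice of $\lceil N/2\rceil$ monotone pieces and over the endpoints of all pieces. The pieces are edge-disjoint, so the BK inequality bounds the probability of this event by
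$$2^Nq_\ell^{\lceil N/2\rceil}(2\ell+1)^{2\lfloor N/2\rfloor}\le2^{-N}.\tag{9}$$

A piece that is not monotone contains two steps in opposite directions. Take a closest such pair. The steps between them are perpendicular to them. By self-avoidance there is at least one such step, and all of them are equal. So the piece contains a U-turn of width at most $\ell$.

**Many U-turns are free.** Consider a U-turn of $\gamma$ that is not free, and suppose that no endpoint of $\gamma$ is among $c_1,\dots,c_{k-1}$. We find a narrower U-turn that shares a node with it.

If $\gamma$ uses the edge $c_0c_1$, then $c_1c_0d_0d_1$ is a U-turn of width one. The edge $c_{k-1}c_k$ is treated symmetrically. Otherwise, take a maximal subpath $c_i\cdots c_j$ of $\gamma$ with $1\le i\le j\le k-1$. The path uses neither $c_id_i$ nor $c_jd_j$, since $d_i$ and $d_j$ already have two path edges each. It must therefore leave both ends of this subpath in direction $-\mathbf e'$. This forces $i<j$ and yields a U-turn of width $j-i<k$.

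By iteration, every non-monotone piece is within distance $\ell(\ell+1)$ of a free U-turn or of an endpoint of $\gamma$. Only boundedly many pieces come that close to a given ladder or node. We then thin out the free U-turns greedily. By (9), there is $\beta>0$ such that, except with probability $2^{-N}$, every open self-avoiding path of length $n$ from $x$ has at least $\beta n$ pairwise non-conflicting free U-turns.

**Turning free U-turns into switches.** Let $s=\lfloor\alpha n\rfloor$, where $\alpha\in(0,\beta)$ is chosen below. Let $E$ be the event that $D(x,y)=n$, that $|\mathcal L(x,y)|\le s$, and that some geodesic from $x$ to $y$ has $\lceil\beta n\rceil$ pairwise non-conflicting free U-turns. It remains to show that $\mathbb P(E)$ is exponentially small. This event depends only on the edges within distance $n+2$ of $x$, so we work with configurations of this finite edge set.

For each $\eta\in E$, fix such a geodesic $\gamma$ and such a family of U-turns. For every $s$-element subfamily $S$, let $\eta_S$ be obtained by putting all ladders of $S$ into the long state.

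Because these U-turns are free, no edge of $\gamma$ is closed. The only newly opened edges lie on the dead ends $c_0c_1\cdots c_{k-1}$, which no self-avoiding path from $x$ to $y$ can use. Thus $D(x,y)$ is still $n$, and every geodesic from $x$ to $y$ in $\eta_S$ is also one in $\eta$. Writing $\mathcal L_\eta$ for the set $\mathcal L(x,y)$ in the configuration $\eta$, we conclude that
$$S\subseteq\mathcal L_{\eta_S},\qquad|\mathcal L_{\eta_S}|\le|\mathcal L_\eta|+Ms\le(M+1)s.$$

Given $\eta_S$, there are therefore at most $2^{(M+1)s}$ possibilities for $S$, and then at most $2^{Ms}$ possibilities for $\eta$. Moreover, $\mathbb P(\eta)\le\min\{p,1-p\}^{-Ms}\,\mathbb P(\eta_S)$. Summing over all pairs $(\eta,S)$ gives
$$\binom{\lceil\beta n\rceil}{s}\,\mathbb P(E)\le C_0^s,\qquad C_0=2^{2M+1}\min\{p,1-p\}^{-M}.$$
The binomial coefficient is at least $(\beta/\alpha)^s$. Choosing $\alpha=\beta/(2C_0)$ yields $\mathbb P(E)\le2^{-s}$. Together with (9), this proves the lemma. ∎
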